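# Regularized shortest paths and the minimax recovery of geodesic distances from sparse unweighted graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighborhood graphs serve as a proxy for the geometry of data. When a graph comes without coordinates or edge lengths, distances are usually estimated by counting hops. However, the error bounds for hop counts decay with the degree, so they say little about sparse graphs. In this work, we replace the shortest path by an entropy-regularized one on a randomly layered subgraph. Suppose that $n$ points are drawn from an unknown density on an unknown closed manifold of dimension $d\ge3$, and are linked at scale $r$. We show that all geodesic distances are recovered within $O(r\log n)$ once the degree exceeds a constant times $\log^3 n$. At polylogarithmic degree, the error is $n^{-1/d}$ up to logarithms, and we prove that this is the minimax rate. The restriction on the dimension cannot be removed: on surfaces with a smooth link function, no estimator improves on $n^{-2/5}$ by more than logarithms. Our estimator requires one matrix inversion.

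## 1 Introduction

Geometric graphs are a standard model in manifold learning and network analysis [15, 20]. Each vertex has a latent position, and edges join positions that lie within some radius $r$ of each other. Often only the adjacency matrix is observed. Embedding or comparing vertices then requires estimating the geodesic distances $D_{ij}$ from binary, local information. For $n$ points in dimension $d$, the typical degree is of order $k:=nr^d$.

The classical estimate is $r$ times the number of hops. Each hop falls slightly short of $r$, by an amount that depends on the local density, and these deficits accumulate. Arias-Castro et al. [3] bound the resulting error by $O(r+(\log n/k)^{1/d})$ on convex domains. For uniform samples on a known domain, finer analyses reach order $k^{-2/(d+1)}$ [11, 12, 13]. When $k$ is polylogarithmic, all of these bounds are inverse powers of $\log n$, although $r$ is close to $n^{-1/d}$.

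This leaves a basic question open: does a sparse graph determine long distances to within about one connection radius? To our knowledge, no estimator was known to have error $n^{-c}$, for any $c>0$, at polylogarithmic degree when both the manifold and the density are unknown.

We answer the question through regularization. An entropy-regularized shortest path averages over many routes, so that their sampling errors can cancel. Cancellation over $1/r$ steps also requires each step to be almost unbiased. We arrange this by assigning random layers to the vertices and making the routes visit the layers in cyclic order. If $A$ is the adjacency matrix and $P$ is the transition matrix of the layered walk, our estimator is

$$
\widehat D_{ij}:=-\frac r\theta\,\log\Big[A\big(I-\tfrac12P\big)^{-1}A\Big]_{ij}, \tag{RSP}
$$

where $\theta$ is an explicit constant.

Our contributions are as follows. (i) For $d\ge3$ and $k\gtrsim\log^3n$, we prove that (RSP) has error $O(r\log n)$ simultaneously for all pairs. (ii) For $d=2$, we obtain error $r+k^{-2}$ up to logarithms, to be compared with the earlier $k^{-2/3}$. (iii) We prove lower bounds. They show that (i) is optimal up to logarithms at polylogarithmic degree, and that it cannot hold in general for $d=2$.

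**Notations.** The Euclidean norm is $|\cdot|$, the first basis vector is $e_1$, and $\delta_z$ is the Dirac mass at $z$. Positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on the parameters $(d,\Lambda,\eta)$ introduced below. They may change from line to line.

## 2 Preliminaries

We begin with the statistical model, then recall regularized shortest paths and the facts about Poisson processes that the proofs use.

**Random geometric graphs.** Let $M$ be a smooth, connected, compact Riemannian manifold without boundary, of dimension $d\ge2$ and with geodesic distance $D$. Points $x_1,\dots,x_n$ are drawn independently from a density $\rho$. Given the points, each pair is joined independently with probability $p(x_i,x_j)$, where $p$ is symmetric. We observe only the adjacency matrix $A$, and we estimate $D_{ij}:=D(x_i,x_j)$.

A *link* is a non-increasing function $\eta:[0,\infty)\to[0,1]$ that vanishes on $(1,\infty)$ and satisfies $\eta(\alpha)>0$ for some $\alpha\in(0,1]$.

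**Assumption 2.1 (Bounded geometry).** *For some $\Lambda\ge1$, the sectional curvatures of $M$ lie in $[-\Lambda,\Lambda]$, its injectivity radius is at least $1/\Lambda$, and its diameter is at most $\Lambda$. The density $\rho$ is $\Lambda$-Lipschitz with values in $[1/\Lambda,\Lambda]$. For some link $\eta$,*

$$
\eta\big((1+\Lambda r)D(x,y)/r\big)\le p(x,y)\le\eta\big((1-\Lambda r)D(x,y)/r\big).
$$

The main example is $p=\eta(D/r)$, where $\eta=\mathbb 1_{[0,1]}$ gives the usual $r$-neighborhood graph. The two-sided condition also covers graphs built from ambient Euclidean distances on a compact submanifold.

**Regularized shortest paths.** Let $P$ be a substochastic matrix and $\mathcal T$ a set of targets. An agent at $u$ may move to $v$ at cost $-\log(P(u,v)/2)$. If $u\in\mathcal T$, it may also stop at no cost. With negative entropy as the policy regularizer, the Bellman equation reads

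$$
V(u)=\min_\pi\Big\{\sum_v\pi(v)\Big(V(v)-\log\frac{P(u,v)}2\Big)+\sum_{\text{actions }a}\pi(a)\log\pi(a)\Big\}.
$$

This equation is linear in $e^{-V}$ [18, 21], and its solution is $e^{-V}=(I-P/2)^{-1}\mathbb 1_{\mathcal T}$.

**Poisson processes.** In the *Poisson model*, the number of points is Poisson with mean $n$. For a Poisson process $\Pi$ of intensity $\nu$ and a measurable $F\ge0$, the Mecke formula [19, Thm. 4.4] states that

$$
\mathbb E\sum_{\text{distinct }y_1,\dots,y_j\in\Pi}F(y_1,\dots,y_j,\Pi)=\int\mathbb E\,F\big(y_1,\dots,y_j,\Pi\cup\{y_1,\dots,y_j\}\big)\,d\nu^{\otimes j}.
$$

It applies to functions of the graph after averaging over the edges. On the right-hand side, we call the $y_i$ *inserted* points and $\Pi$ the *background*. If $N$ is Poisson with mean $\lambda$, then

$$
\mathbb E\frac1{1+N}=\frac{1-e^{-\lambda}}\lambda,\qquad \mathbb E\frac1{(1+N)^2}\le\frac1{\lambda^2}\Big(1+\frac3\lambda\Big). \tag{1}
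$$

The second bound follows from $\frac1{(N+1)^2}\le\frac1{(N+1)(N+2)}+\frac3{(N+1)(N+2)(N+3)}$.

## 3 Layered walks

Consecutive steps of an ordinary random walk inspect overlapping neighborhoods. Its average over the sample is therefore not the Markov chain defined by the population. The following construction lets consecutive steps use independent parts of the sample.

**Definition 3.1 (Layered walk).** *Give each vertex an independent uniform label $(a,b)\in\{1,\dots,m\}\times\mathbb Z/m\mathbb Z$. We call $a$ its replica and $b$ its layer. The successors of a vertex $u$ with label $(a,b)$ are its neighbors with label $(a,b+1)$, and $N(u)$ is their number. Set $P(u,v):=1/N(u)$ if $v$ is a successor of $u$, and $P(u,v):=0$ otherwise. Finally, let*

$$
G:=\sum_{t\ge0}2^{-t}P^t,\qquad Z:=AGA.
$$

Let $c_\eta:=\int_{\mathbb R^d}\eta(|z|)\,dz$, and let $\xi$ have density $\eta(|z|)/c_\eta$. We define $\theta$ as the unique positive solution of

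$$
\mathbb E\,e^{\theta\langle\xi,e_1\rangle}=2. \tag{2}
$$

The estimator (RSP) is $\widehat D_{ij}=-(r/\theta)\log Z_{ij}$. Up to scale, it is the regularized cost of traveling from the neighbors of $i$ to those of $j$.

**Remark 3.1.** Given $m$, the matrix $Z$ is computed from $A$ alone in $O(n^3)$ arithmetic operations. The quantities $r$, $\eta$ and $d$ enter only through the factor $r/\theta$. If they are unknown, our results recover the distances up to one common scale.

**Assumption 3.1 (Degree).** *We have $n\ge3$ and, for a sufficiently large constant $C_0=C_0(d,\Lambda,\eta)$,*

$$
m\ge C_0\log n,\qquad k=nr^d\ge C_0m^3,\qquad r\log n\le1/C_0.
$$

We write $\kappa:=k/m^2$ for the order of the number of successors. Our first result says that the estimator never falls far below the true distance (see proof in Appx. A).

**Proposition 3.1 (No shortcuts).** *Under Asms. 2.1 and 3.1, in the Poisson model, with probability at least $1-2n^{-2}$, all pairs satisfy $Z_{ij}\le n^Ce^{-\theta D_{ij}/r}$.*

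A layered path can inspect the same data twice only after a loop of at least $m$ steps, which the discount makes negligible. On the remaining paths, the walk averages almost exactly to the population chain. Normalizing by $N(u)$ removes the density from that chain, up to a factor $1+O(r)$ per step.

## 4 Geodesic recovery

The opposite inequality is harder, because the mean of $Z_{ij}$ could be carried by rare samples. We show that each replica comes within a polynomial factor of the bound in Prop. 3.1 with constant probability (see proof in Appx. B.3).

**Proposition 4.1 (One replica).** *Under Asms. 2.1 and 3.1, fix $x,y\in M$. If $d=2$, suppose also that $D(x,y)\le r\kappa^2/C_0$. Add $x$ and $y$ to the Poisson model as unlabeled vertices. Then, for each replica $a$, with probability at least $c$,*

$$
\sum_{u,v\text{ in replica }a}A(x,u)\,G(u,v)\,A(v,y)\ \ge\ n^{-C}e^{-\theta D(x,y)/r}.
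$$

The dimension enters through the encounters between two routes. After $t$ steps, a route has spread over width $\sqrt t$ in each of the $d-1$ directions normal to the geodesic. Encounters are thus governed by $\sum_tt^{-(d-1)/2}$, which grows at most logarithmically when $d\ge3$. Combining the replicas gives our main result (see proof in Appx. B.4).

**Theorem 4.1 (Geodesic recovery).** *Suppose that Asms. 2.1 and 3.1 hold. If $d\ge3$, then with probability at least $1-1/n$,*

$$
\max_{i\ne j}\big|\widehat D_{ij}-D_{ij}\big|\le Cr\log n.
$$

*If $d=2$, then with the same probability, $\widehat D_{ij}\ge D_{ij}-Cr\log n$ for all $i\ne j$, and $\widehat D_{ij}\le D_{ij}+Cr\log n$ whenever $D_{ij}\le r\kappa^2/C_0$.*

On surfaces, longer distances are obtained by chaining shorter ones (see proof in Appx. B.5).

**Corollary 4.1 (Surfaces).** *Let $d=2$ and $m=\lceil C_0\log n\rceil$ in Thm. 4.1. Let $\widetilde D$ be the shortest-path distance in the complete directed graph with lengths $\widehat D_{ij}+rm$. With probability at least $1-2/n$, all pairs satisfy*

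$$
0\le\widetilde D_{ij}-D_{ij}\le C\Big(r\log n+\frac{\log^5n}{k^2}\Big).
$$

## 5 Minimax lower bounds

We now ask whether any method can do better. There are two obstructions. A single point can move slightly without changing the graph. On a surface, one can also shorten a long, thin lane without noticeably changing the law of the graph (see proof in Appx. C).

**Theorem 5.1 (Lower bounds).** *Let $\Lambda$ exceed a constant depending on $d$. Let $n$ be large, $k\ge1$ and $r\le c$. Consider any estimator $D^\dagger$, possibly randomized, that knows $(d,\Lambda,\eta,r)$.*

*(i) In some model satisfying Asm. 2.1, $\max_{i\ne j}|D^\dagger_{ij}-D_{ij}|\ge cr/k$ with probability at least $1/3$.*

*(ii) Suppose that $d=2$ and $r\le n^{-1/3}$, and that $\sqrt\eta$ and $\sqrt{1-\eta}$ are Lipschitz. Then the same holds with $c(nk)^{-2/5}$ in place of $cr/k$.*

The link $\eta(s)=\frac12(1-s)_+^2$ meets the condition in (ii). Since $r=(k/n)^{1/d}$, Thms. 4.1 and 5.1 immediately give the following.

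**Corollary 5.1 (Minimax rate).** *Let $\Lambda$ be as in Thm. 5.1, and let $C\log^3n\le k\le(\log n)^{O(1)}$. For every $d\ge3$ and every link, the minimax error is $n^{-1/d}$ up to logarithmic factors, and (RSP) with $m=\lceil C_0\log n\rceil$ attains it. For $d=2$ and links as in Thm. 5.1(ii), the minimax error is at least $n^{-2/5}$ up to logarithmic factors.*

## 6 Related Work

Hop counts are the most studied estimator for this problem. Besides their upper bound, Arias-Castro et al. [3] prove a lower bound for worst-case deterministic point configurations. Thm. 4.1 avoids that obstruction by using the randomness of the sample. For uniform points in a square, Díaz et al. [13] bound the relative deficit of hop counts by order $k^{-2/3}$. Díaz, McDiarmid and Mitsche [12] deduce a reconstruction with error $O(r)$ when $k\gg n^{3/7}$. On closed surfaces, Cor. 4.1 reaches that accuracy from $k=n^{1/5}$, up to logarithms.

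Dani et al. [11] refine hop counts with short-range estimates. They obtain error of order $k^{-2/(d+1)}$ for uniform points at polynomial degree. This can be smaller than $r$, and their bound is better than ours for dense graphs. For $d\ge3$, ours is better when $r$ is below $n^{-2/(3d+1)}$, up to logarithms. Huang et al. [17] reconstruct unknown manifolds when the link has a fixed range and the graph is much denser.

Regularized graph distances are also well established. The free-energy distance is studied in [18], and its linear structure is that of [21]. Recovering distances from logarithms of resolvents goes back to Varadhan [22]. The estimator closest to ours is the log-Laplace transform of hitting times of Hashimoto et al. [14], who prove consistency at polynomially growing degree. Calder and Ettehad [9] analyze the graph $p$-eikonal equation, with a sampling error that decays as a power of the degree.

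Some quantitative results do reach sparse graphs. Bungert et al. [8] prove ratio convergence for length-weighted shortest paths, and Armstrong and Venkatraman [4] prove optimal rates for Laplacian spectra. Both concern homogeneous Poisson points in Euclidean space.

Our proof uses several known ideas. Random layers are a form of color-coding [2], which was applied to estimation in [16]. Averaging over paths that rarely meet appears in synchronization on grids [1]. The second-moment argument comes from directed polymers in weak disorder [7], and fixing one of the two paths is in the spirit of [6]. Yilmaz [23] uses this method to compare quenched and averaged large deviations of walks in space-time random environments.

## 7 Conclusion and future work

We determined, up to logarithms, the minimax rate for estimating geodesic distances from an unweighted geometric graph of polylogarithmic degree, in every dimension $d\ge3$. A regularized shortest path attains it without knowledge of the manifold or the density.

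Several cases remain open. Our degree requirement is $\log^3n$, whereas connectivity only needs $\log n$. In dimension two, our upper and lower bounds do not match, and Thm. 5.1(ii) does not cover the hard threshold link. We also do not treat manifolds with boundary or nearest-neighbor graphs.

# Appendix

In Appx. A and B.1–B.3, we rescale lengths by $1/r$. The distance becomes $\ell:=D/r$, and $\mathrm{vol}$ and $\exp$ refer to the rescaled metric. Curvatures are then at most $\Lambda r^2$ in absolute value, the injectivity radius is at least $1/(\Lambda r)$, and the diameter is at most $\Lambda/r$. Every edge has length at most $2$.

The constants in these sections do not depend on $C_0$, which is chosen last. Asm. 3.1 lets us take $n$ as large and $r\log n$ as small as needed, and it gives $r^{-d}\le n$.

## A Layered walks

### A.1 The population chain

In the Poisson model, the $m^2$ label classes are independent Poisson processes of intensity $\nu(dy)=\kappa\rho(y)\,\mathrm{vol}(dy)$. Define

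$$
\lambda(x):=\int p(x,y)\,\nu(dy),\qquad K(x,dy):=\frac{p(x,y)\,\nu(dy)}{\lambda(x)}.
$$

Within distance $2$ of $x$, we have $\rho(y)=(1+O(r))\rho(x)$, and the volume density in normal coordinates is $1+O(r^2)$. Asm. 2.1 therefore yields

$$
\lambda(x)=(1+O(r))\,c_\eta\kappa\rho(x)\ge c\kappa,\qquad K(x,dy)=(1+O(r))\,\frac{p(x,y)}{c_\eta}\,\mathrm{vol}(dy). \tag{3}
$$

**Lemma A.1.** *For all $x\in M$, $\ \sum_{t\ge0}2^{-t}\int K^t(x,dy)\,e^{\theta\ell(x,y)}\le n^C$.*

*Proof.* Fix $z\in M$ and put $R:=\ell(x,z)$. Let $e$ be the final unit velocity of a minimizing geodesic from $x$ to $z$, or any unit vector if $z=x$. For tangent vectors $\zeta$ at $z$ with $|\zeta|\le2$,

$$
\ell(x,\exp_z\zeta)\le R+\langle e,\zeta\rangle+\frac C{1+R}. \tag{4}
$$

For $R\le4$, this follows from the triangle inequality. For $R>4$, Toponogov's hinge theorem [10] bounds the left-hand side by the corresponding distance in the plane of curvature $-\Lambda r^2$. In that plane, the Hessian of the distance function at radius $s$ is at most $1/s+\sqrt\Lambda\,r$. Taylor's formula and $r\le\Lambda/R$ give (4). The argument remains valid on the cut locus.

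For a constant $B\ge4$ to be chosen, set

$$
\varphi(s):=\theta s-\theta B\log(1+s/B),\qquad F(z):=e^{\varphi(\ell(x,z))}.
$$

We have $\varphi'(s)=\theta s/(s+B)\ge0$ and $0\le\varphi''(s)\le\theta/(s+B)$. Since $|\ell(x,\exp_z\zeta)-R|\le2$, Taylor's formula and (4) give

$$
\varphi\big(\ell(x,\exp_z\zeta)\big)\le\varphi(R)+\frac{\theta R}{R+B}\langle e,\zeta\rangle+\frac C{R+B},
$$

with $C$ independent of $B$.

By (3) and Asm. 2.1, $K(z,\cdot)$ is at most $1+Cr$ times the law of $\exp_z(\xi/(1-\Lambda r))$. By (2), rotation invariance and Jensen's inequality, $\mathbb Ee^{s\theta\langle e,\xi\rangle}\le2^s$ for $s\in[0,1]$. Hence, for some $C_1$ independent of $B$,

$$
\tfrac12KF(z)\le F(z)\exp\Big(C_1r+\frac{C_1-B\log2}{R+B}\Big).
$$

Choose $B$ with $B\log2\ge C_1+2\Lambda(C_1+1)$. For small $r$, we have $R+B\le2\Lambda/r$, so the exponent is at most $-r$. Iterating from $F(x)=1$ gives

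$$
\sum_{t\ge0}2^{-t}K^tF(x)\le\frac1{1-e^{-r}}\le\frac2r.
$$

Finally, $e^{\theta\ell(x,y)}\le(1+\Lambda/r)^{\theta B}F(y)$ and $1/r\le n$. ∎

### A.2 Proof of Proposition 3.1

A *path* is a sequence $(v_0,\dots,v_T)$ in which each vertex is a successor of the previous one. Its weight is $2^{-T}\prod_tP(v_{t-1},v_t)$, and $G(u,v)$ is the total weight of the paths from $u$ to $v$. A path is *separated* if $\ell(v_s,v_t)>8$ whenever $s\ne t$ and $s\equiv t\pmod m$. Its vertices are then distinct. Let $G^\circ(u,v)$ be the total weight of the separated paths from $u$ to $v$.

**Separated paths.** Insert the vertices of a separated path by the Mecke formula. Let $N^\circ(v_t)$ count the successors of $v_t$ in the background. Any inserted vertex in the layer of $v_{t+1}$, other than $v_{t+1}$ itself, is at distance more than $6$ from $v_t$. So when the edges of the path are present,

$$
N(v_t)=1+N^\circ(v_t),\qquad 0\le t<T.
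$$

The variables $N^\circ(v_t)$ are Poisson with means $\lambda(v_t)$. They are independent, since they involve different layers or disjoint balls. They are also independent of the edges between inserted vertices. By (1),

$$
\mathbb E\prod_{t=1}^TP(v_{t-1},v_t)=\prod_{t=1}^Tp(v_{t-1},v_t)\,\frac{1-e^{-\lambda(v_{t-1})}}{\lambda(v_{t-1})}. \tag{5}
$$

Let $\Gamma^\circ:=\sum_{u,v}G^\circ(u,v)e^{\theta\ell(u,v)}$. The starting vertex has total intensity $n$. Integrating (5) and applying Lemma A.1 gives $\mathbb E\Gamma^\circ\le n^{C}$. By Markov's inequality and a Poisson tail bound, with probability at least $1-2n^{-2}$, we have $\Gamma^\circ\le n^{C+2}$ and there are at most $2n$ vertices. We work on this event.

**Other paths.** Let $\Gamma:=\max_u\sum_vG(u,v)e^{\theta\ell(u,v)}$, which is finite. Given a path that is not separated, let $t$ be the first index at which separation fails, and let $s\le t-m$ satisfy $\ell(v_s,v_t)\le8$. Cut the path at $s$ and $t$.

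The first piece is separated. The second has at least $m$ steps and ends within distance $8$ of its start. Since $P$ is substochastic, such pieces from a given vertex have total weight at most $2^{1-m}$. The third piece is arbitrary. The triangle inequality gives

$$
\Gamma\le\Gamma^\circ+\Gamma^\circ\,2^{1-m}e^{8\theta}\,\Gamma.
$$

As $m\ge C_0\log n$, it follows that $\Gamma\le2\Gamma^\circ$. If $u$ is a neighbor of $i$ and $v$ is a neighbor of $j$, then $\ell(u,v)\ge\ell(x_i,x_j)-4$. Therefore

$$
Z_{ij}\le2n\,\Gamma\,e^{4\theta}e^{-\theta\ell(x_i,x_j)},
$$

which proves the proposition. ∎

## B Geodesic recovery

### B.1 Flat tubes

**Lemma B.1.** *Let $R=\ell(x,y)$ and $20\le w\le c/r$, and put $\tau:=r+r^2w^2$. There exist $L\in[R,2R]$ with $L\le(1+C\tau)R$ and a smooth embedding $\Phi$ of*

$$
U:=\{z\in\mathbb R^d:\ z\text{ is within distance }w\text{ of the segment }[0,Le_1]\}
$$

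*into $M$, such that $\Phi(0)=x$, $\Phi(Le_1)=y$, and for all $z,z'\in U$:*

*(a) $(1+\Lambda r)\,\ell(\Phi z,\Phi z')\le|z-z'|$;*

*(b) the Jacobian of $\Phi$ is at least $e^{-C\tau}$;*

*(c) if $\ell(\Phi z,\Phi z')\le8$, then $|z-z'|\le16$.*

*Proof.* Let $\gamma:\mathbb R\to M$ be a unit-speed geodesic that minimizes from $x=\gamma(0)$ to $y=\gamma(R)$. Identify its normal spaces with $\mathbb R^{d-1}$ by a parallel orthonormal frame. Define Fermi coordinates by $\Phi_0(s,u):=\exp_{\gamma(s)}u$.

For $|u|\le2w$, the differential of $\Phi_0$ sends $(\dot s,\dot u)$ to $J(1)$. Here $J$ is the Jacobi field along $t\mapsto\exp_{\gamma(s)}(tu)$ with $J(0)=\dot s\,\gamma'(s)$ and $J'(0)=\dot u$. The Jacobi equation gives $|J''|\le Cr^2w^2|J|$. In a parallel frame,

$$
J(1)=J(0)+J'(0)+O(r^2w^2)\,|(\dot s,\dot u)|.
$$

Since $J(0)\perp J'(0)$, all singular values of $d\Phi_0$ are $1+O(r^2w^2)$.

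Next, $\Phi_0$ is injective on $\{-2w\le s\le R+2w,\ |u|\le2w\}$. Suppose that $\Phi_0(s,u)=\Phi_0(s',u')=o$. Then $\ell(\gamma(s),\gamma(s'))\le4w$, and minimality of $\gamma$ on $[0,R]$ gives $|s-s'|\le12w$. The arc of $\gamma$ between $s$ and $s'$ thus lies within distance $14w$ of $o$. Because $w\le c/r$, the function $\ell(o,\gamma(\cdot))^2$ is smooth and strictly convex there. Both $s$ and $s'$ are critical points of it, so $s=s'$. The injectivity radius bound then gives $u=u'$.

Set $\beta:=1-C_2\tau$ for a large constant $C_2$, and define $\Phi(z):=\Phi_0(\beta z)$ and $L:=R/\beta$. On the $2w$-neighborhood of $[0,Le_1]$, the map $\Phi$ is injective and its singular values lie in $[1-C\tau,(1+\Lambda r)^{-1}]\subset[1/2,1]$. This gives (b), and also (a) because $U$ is convex.

For (c), lift a minimizing geodesic from $\Phi z$ to $\Phi z'$, starting at $z$. The lift has length at most $16$, so it stays in the $2w$-neighborhood. By injectivity, it ends at $z'$. ∎

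### B.2 The tilted walk

By (2), the function

$$
q(z):=\frac{\eta(|z|)\,e^{\theta\langle z,e_1\rangle}}{2c_\eta}
$$

is a bounded probability density supported in the unit ball. Its mean is $\mu e_1$ with $\mu\in(0,1)$. Let $Q$ be the law of the random walk $(S_t)$ with $S_0=0$ and step density $q$. For $t\ge1$, define

$$
g_t(z):=Q(|S_{t-1}-z|\le1),\qquad g(z):=\sum_{t\ge1}g_t(z).
$$

**Lemma B.2.** *(a) $g_t(z)\le Ct^{-d/2}$. (b) $g(z)\le C(1+|z|)^{-(d-1)/2}$. (c) For every $L\ge0$, there is an integer $T\ge1$ with $|\mu T-L|\le C$ and $Q(|S_T-Le_1|\le\alpha)\ge cT^{-d/2}$.*

*Proof.* We use the local limit theorem [5, Thm. 19.1]: for i.i.d. vectors with a bounded density and finite covariance, the density of the standardized sum converges uniformly to the Gaussian density. This gives (a). It also gives (c) for large $L$, with $T=\lceil L/\mu\rceil$.

For bounded $L$, take a constant $T\ge\max(1,2L/\alpha)$, and require each step to lie within $\alpha/(2T)$ of $Le_1/T$. This event has probability at least $c$, because $q$ is bounded below on the ball of radius $\alpha$.

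For (b), put $\Delta:=|z-t\mu e_1|$ and split $S_{t-1}$ into two independent halves. If $|S_{t-1}-z|\le1$, one half deviates from its mean by at least $(\Delta-2)/2$. Applying Hoeffding's inequality to that half and (a) to the other gives

$$
g_t(z)\le Ct^{-d/2}e^{-c\Delta^2/t}.
$$

Let $\sigma:=1+|z|$. We have $g_t(z)=0$ for $t<\sigma/2$. The terms with $\sigma/2\le t\le2\sigma/\mu$ sum to at most

$$
C\sigma^{-d/2}\sum_te^{-c(\langle z,e_1\rangle-t\mu)^2/\sigma}\le C\sigma^{-(d-1)/2}.
$$

For the remaining terms, $\Delta\ge t\mu/2$, so they sum to at most $Ce^{-c\sigma}$. ∎

### B.3 Proof of Proposition 4.1

Let $R:=\ell(x,y)$. Apply Lemma B.1 with $w:=C_3\sqrt{(\log n)/r}$, where $C_3$ is a large constant, and take $T$ from Lemma B.2(c). Since $L\le2R$, we have $T\le C(1+R)\le C/r$, with constants independent of $C_3$. Once $C_3$ is fixed, $\tau\le Cr\log n$ and $L\le R+C\log n$.

We identify $U$ with its image under $\Phi$. By Lemma B.1(a), $p(z,z')\ge\eta(|z-z'|)$ on $U$. By (3) and Lemma B.1(b), the Lebesgue density of $K$ on $U$ satisfies

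$$
K(z,z')\ge e^{-Cr\log n}\,\eta(|z-z'|)/c_\eta.
$$

Define $h(z,z'):=q(z'-z)/K(z,z')$, with $h=0$ where the numerator vanishes. Then

$$
h(z,z')\le\tfrac12e^{\theta\langle z'-z,e_1\rangle+Cr\log n}\,\mathbb 1\{|z'-z|\le1\}\le C. \tag{6}
$$

**Step 1: A family of paths.** Let $\Omega$ be the set of sequences $z_0=0,z_1,\dots,z_T$, with steps of length at most $1$, such that:

- $|z_t-t\mu e_1|\le w/2$ for all $t$;
- $\langle z_t-z_s,e_1\rangle\ge\mu(t-s)/2$ whenever $t-s\ge m$;
- $|z_T-Le_1|\le\alpha$.

By Hoeffding's inequality and a union bound, each of the first two conditions fails with $Q$-probability at most $1/n$, provided that $C_3$ and $C_0$ are large. Since $T^{d/2}\le C\sqrt n$, Lemma B.2(c) gives

$$
Q(\Omega)\ge cT^{-d/2}. \tag{7}
$$

The first condition keeps the sequence in $U$. The second, together with Lemma B.1(c), makes it separated.

We now work in the given replica. Define the successors of $v_0:=x$ to be its neighbors in layer $1$, and define $P(x,\cdot)$ accordingly. Neither $x$ nor $y$ is a successor of any vertex. Set

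$$
W:=\sum_{\text{paths }(v_0,\dots,v_T)\in\Omega}A(v_T,y)\prod_{t=1}^TP(v_{t-1},v_t)\,h(v_{t-1},v_t).
$$

On $\Omega$, (6) gives $\prod_th(v_{t-1},v_t)\le2^{-T}e^{\theta(L+1)+CTr\log n}\le2^{-T}n^Ce^{\theta R}$. Since $P(x,v_1)\le A(x,v_1)$,

$$
W\le n^Ce^{\theta R}\sum_{u,v}A(x,u)\,G(u,v)\,A(v,y). \tag{8}
$$

**Step 2: First moment.** By the Mecke formula and the computation leading to (5),

$$
\mathbb EW=\int_\Omega p(z_T,y)\prod_{t=0}^{T-1}\big(1-e^{-\lambda(z_t)}\big)\,dQ\ \ge\ \eta(\alpha)\big(1-Te^{-c\kappa}\big)Q(\Omega)\ \ge\ cQ(\Omega). \tag{9}
$$

The last inequality uses $\kappa\ge C_0m\ge C_0^2\log n$.

**Step 3: Two paths.** Expand $W^2$ as a sum over two paths $\omega=(z_t)$ and $\omega'=(z'_t)$, and drop the factors $A(\cdot,y)$. For $t\ge1$, the vertex $z'_t$ either belongs to $\omega$ or is *new*. Apply the Mecke formula separately to each pattern of coincidences. For fixed inserted points, we bound the edge and degree factors as follows.

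The edges of $\omega$, together with the edges by which $\omega'$ enters new vertices, are all distinct. Each contributes its probability $p$. We bound the other edge indicators by $1$.

When both paths are present, $N\ge1+N^\circ$ at every vertex from which a step is taken. For $0\le s,t<T$, call $(s,t)$ a *contact* if $s\equiv t\pmod m$ and $\ell(z_s,z'_t)\le4$. Both paths are separated, so each index of either path belongs to at most one contact. The variables $N^\circ$ therefore split into independent groups: one pair for each contact, and singletons otherwise. A singleton at $z$ contributes at most $1/\lambda(z)$. By the Cauchy–Schwarz inequality, (1) and (3), a contact contributes

$$
\mathbb E\frac1{(1+N^\circ(z_s))(1+N^\circ(z'_t))}\le\frac{1+C/\kappa}{\lambda(z_s)\lambda(z'_t)}.
$$

This also holds when $z_s=z'_t$.

We now collect the factors, including $h$ and the intensities. The path $\omega$ contributes $Q(d\omega)$. A step of $\omega'$ from $z$ to a new vertex $z'$ contributes $q(z'-z)\,dz'$. A step to a vertex $z'$ of $\omega$ contributes at most

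$$
h(z,z')/\lambda(z)\le(C/\kappa)\,\mathbb 1\{|z'-z|\le1\}.
$$

The contact $(0,0)$ gives an extra factor of at most $2$. For any other contact $(s,t)$, we attach the factor $1+C/\kappa$ to the step entering $z'_t$. In that case $|z'_t-z_s|\le16$ by Lemma B.1(c).

Thus, for some $\varepsilon\le C/\kappa$, each step of $\omega'$ is dominated by the kernel

$$
J_\omega(z,dz'):=q(z'-z)\,dz'+\varepsilon\,\mathbb 1\{|z'-z|\le1\}\,\chi_\omega(dz'),
$$

where

$$
\chi_\omega(dz'):=\sum_{s=0}^T\Big(\delta_{z_s}(dz')+\mathbb 1\{|z'-z_s|\le16\}\,dz'\Big).
$$

Summing over the patterns and keeping only the endpoint constraint on $\omega'$, we obtain

$$
\mathbb EW^2\le2\int_\Omega Y(\omega)\,Q(d\omega),\qquad Y(\omega):=\int\mathbb 1\{|z'_T-Le_1|\le1\}\prod_{t=1}^TJ_\omega(z'_{t-1},dz'_t). \tag{10}
$$

**Step 4: Counting encounters.** Fix $\omega\in\Omega$, and let

$$
H:=\sup_{u\in\mathbb R^d}\int\big(g(u'-u)+g(u-u')\big)\,\chi_\omega(du').
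$$

By Lemma B.2(b), $H\le C\sup_u\sum_s(1+|z_s-u|)^{-(d-1)/2}$. Given $u$, let $s_*$ minimize $|z_s-u|$. For $|s-s_*|\ge m$, the definition of $\Omega$ gives

$$
|z_s-u|\ge\tfrac12|z_s-z_{s_*}|\ge\tfrac\mu4|s-s_*|.
$$

Consequently,

$$
H\le C\Big(m+\sum_{t=1}^Tt^{-(d-1)/2}\Big)\le
\begin{cases}
Cm,&d\ge3,\\
C(m+\sqrt R),&d=2.
\end{cases}
$$

We have $\kappa\ge C_0m$, and $R\le\kappa^2/C_0$ when $d=2$. So $\varepsilon H\le1/2$ for large $C_0$.

Expand the product in (10) according to the number $j$ of steps that use the second term of $J_\omega$. With $u_0=0$ and $u_{j+1}=Le_1$, this gives

$$
Y(\omega)=\sum_{j\ge0}\varepsilon^j\sum_{\substack{t_0,\dots,t_j\ge1\\t_0+\dots+t_j=T+1}}\int\prod_{i=0}^jg_{t_i}(u_{i+1}-u_i)\;\chi_\omega(du_1)\cdots\chi_\omega(du_j).
$$

In each term, some $t_i$ is at least $T/(j+1)$, and there are $j+1$ choices for that index. By Lemma B.2(a), its factor is at most $C((j+1)/T)^{d/2}$. The other times determine $t_i$, and summing them freely replaces their factors by $g$.

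What remains is two chains, one attached to $u_0$ and the other to $u_{j+1}$. We integrate them from their free ends. Each of the $j$ integrations contributes at most $H$, so

$$
Y(\omega)\le CT^{-d/2}\sum_{j\ge0}(j+1)^{1+d/2}(\varepsilon H)^j\le CT^{-d/2}.
$$

**Step 5: Conclusion.** By (7), (9) and (10), $\mathbb EW^2\le CQ(\Omega)^2\le C(\mathbb EW)^2$. The Paley–Zygmund inequality shows that $W\ge\frac12\mathbb EW\ge cn^{-1/2}$ with probability at least $c$. Together with (8), this proves the proposition. ∎

### B.4 Proof of Theorem 4.1

Consider first the Poisson model. Insert two labeled points $x,y$ that satisfy the distance condition of Prop. 4.1. At least $m-2$ replicas contain neither point. Their contributions to $Z(x,y)$ are independent, and each is distributed as in Prop. 4.1. Hence

$$
\mathbb P\big(Z(x,y)<n^{-C}e^{-\theta D(x,y)/r}\big)\le(1-c)^{m-2}\le n^{-4}.
$$

By the Mecke formula, the expected number of such pairs of vertices that violate this lower bound is at most $n^{-2}$. Combining this with Prop. 3.1 and taking logarithms gives all the claimed inequalities, with failure probability at most $3n^{-2}$.

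Conditioning on there being exactly $n$ vertices recovers the original model. That event has probability at least $1/(3\sqrt n)$. The failure probability is therefore at most $9n^{-3/2}\le1/n$. ∎

### B.5 Proof of Corollary 4.1

We work on the event of Thm. 4.1. For large $C_0$, every length $\widehat D_{ij}+rm$ is at least $D_{ij}$. The triangle inequality then gives $\widetilde D\ge D$.

An $(r/2)$-net of $M$ can be chosen with at most $Cn$ points. Each ball of radius $r/2$ is empty with probability at most $e^{-ck}$. So with probability at least $1-1/n$, every point of $M$ is within $r$ of a vertex.

Cut a minimizing geodesic from $x_i$ to $x_j$ into at most $1+C/(r\kappa^2)$ pieces of length at most $r\kappa^2/(2C_0)$. Replace each cut point by a vertex within distance $r$, omitting repetitions. Consecutive vertices are at distance at most $r\kappa^2/C_0$. By Thm. 4.1, each piece adds at most $Cr\log n$ to the error. The total is at most $C(r+\kappa^{-2})\log n$, and $\kappa=k/m^2$ gives the result. ∎

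## C Minimax lower bounds

### C.1 Proof of Theorem 5.1(i)

Take the flat torus $\mathbb R^d/\mathbb Z^d$ with the uniform density and $p=\eta(D/r)$. Let $s:=c_1r/k$ for a small constant $c_1$. The samples

$$
(x_1,x_2,\dots,x_n)\qquad\text{and}\qquad(x_1+se_1,x_2,\dots,x_n)
$$

have the same law. Generate their graphs using a common uniform variable for each pair, and give the estimator the same random seed on both.

The function $\eta(|\cdot|/r)$ is a mixture, of total mass at most $1$, of indicators of balls of radius at most $r$. The two graphs thus differ with probability at most

$$
n\int\big|\eta(|z|/r)-\eta(|z-se_1|/r)\big|\,dz\le Cnr^{d-1}s=Cc_1.
$$

With probability tending to one, some $x_j$ lies within $1/20$ of $x_1-e_1/4$. The shift then increases $D_{1j}$ by at least $s/2$.

For small $c_1$, with probability at least $2/3$, the graphs agree and such a $j$ exists. On that event, the estimator errs by at least $s/4$ on one of the two samples. Both have the same law, so it does so on each with probability at least $1/3$. ∎

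### C.2 Proof of Theorem 5.1(ii)

Let $w:=c_2(nr)^{-2/5}$ for a small constant $c_2$. Since $n^{-1/2}\le r\le n^{-1/3}$, we have $w\to0$, and $w\ge r$ for large $n$. Fix a smooth function $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$.

On the torus with coordinates $(u,v)\in[-\frac12,\frac12)^2$, we compare the flat metric with

$$
f(v)^2\,du^2+dv^2,\qquad f(v):=1-w^2\phi(v/w).
$$

Call the two distances $D^0$ and $D^1$. In both models, the coordinates of the points are uniform, and the connection probabilities are $\eta(D^0/r)$ and $\eta(D^1/r)$, respectively.

The second metric has curvature $-f''/f$, which is bounded by an absolute constant. Its volume is bounded below and its diameter is bounded above, so Cheeger's estimate [10] bounds its injectivity radius below. The sampling density with respect to its volume is $1/f$. Both models therefore satisfy Asm. 2.1 for a large absolute $\Lambda$.

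We have $(1-w^2)D^0\le D^1\le D^0$. The connection probabilities of a pair can differ only if $D^0\le2r$ and both points lie in $\{|v|\le3w\}$. The expected number of such pairs is at most $Cn^2r^2w$. For each of them, the Lipschitz assumptions bound the squared Hellinger distance between the two edge laws by $Cw^4$.

Edges are independent given the points, and squared Hellinger distance is subadditive over products. The joint laws of the points and the graph thus have squared Hellinger distance at most

$$
Cn^2r^2w^5=Cc_2^5.
$$

For small $c_2$, their total variation distance is at most $1/6$.

With probability tending to one, two points lie in $\{|v|\le w\}$ with horizontal separation $a\in[1/8,3/8]$. Let $b\le2w$ be their vertical separation. Measuring the straight segment between them in the second metric gives

$$
D^0-D^1\ge\sqrt{a^2+b^2}-\sqrt{(1-w^2)^2a^2+b^2}\ge c_3w^2.
$$

On this event, no estimate has error below $c_3w^2/2$ in both models. The two failure probabilities therefore sum to at least $1-o(1)-1/6\ge2/3$, and one of them is at least $1/3$. Since $w^2=c_2^2(nk)^{-2/5}$, the claim follows. ∎
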